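\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\bz}{\mathbf z}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\vep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ex}{{\rm e}}
\newcommand{\RV}{{\rm RV}}
\newcommand{\Ent}{{\rm Ent}}
\newcommand{\var}{{\rm var}}
\newcommand{\std}{\stackrel{d}{\rightarrow}}
\newcommand{\stp}{\stackrel{\P}{\rightarrow}}
\allowdisplaybreaks

\begin{document}
\title[Extremal types for independent random walks]{An extremal types theorem for the maxima of independent random walks}
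\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find all non-degenerate limit laws of the affinely normalized maximum of $p_n$ iid random walks of length $n$, where $p_n\uparrow\infty$ and $p_{n+1}/p_n\to1$. The steps obey one weak tail condition. It holds whenever they are symmetric or their negative part has finite variance. There are exactly five families of limits: Gumbel laws, Fr\'echet laws, truncated versions of each, and the laws of the maximum of two independent Gumbel variables with different scales. For steps with finite variance we characterize convergence to the Fr\'echet and truncated Fr\'echet laws. For such steps we also show that a limit which is not max-stable forces $\log p_n$ and the logarithm of the right tail of the steps to be regularly varying, with indices determined by the limit. The main idea is to treat the limit as a travelling wave in the number of steps.
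\end{abstract}
\maketitle

\section{Introduction}
Consider iid random variables $X,X_1,X_2,\ldots$ with a non-degenerate distribution $F$. Write $\ov F=1-F$, $S_0=0$ and $S_n=X_1+\cdots+X_n$. For integers $p_n\to\infty$ and independent copies $S_{n1},S_{n2},\ldots$ of $S_n$ we put $M_n=\max_{i\le p_n}S_{ni}$. We ask which non-degenerate distributions $H$ can appear in the relation
\begin{equation}\label{eq:conv}
c_n^{-1}(M_n-d_n)\std Y\sim H\,,\qquad n\to\infty\,,
\end{equation}
for some constants $c_n>0$ and $d_n\in\R$.

For walks of fixed length the answer is the Fisher--Tippett--Gnedenko theorem; see \cite{EKM}. In \eqref{eq:conv} the parent distribution changes with $n$, so there is no reason for $H$ to be max-stable. Mikosch and Yslas \cite{MY}, motivated by sample covariance matrices, asked for the possible limits. They obtained Gumbel and Fr\'echet limits when $\P(S_n>x)$ is approximated at the relevant levels by a normal tail or by $n\ov F(x)$. This approach needs a precise large deviation theorem for the given $F$ and $(p_n)$. It yields sufficient conditions, and it cannot tell which other limits exist.

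We answer the question under the following two conditions.
\begin{enumerate}
\item[\bf G] The sequence $(p_n)$ is non-decreasing, $p_n\to\infty$ and $p_{n+1}/p_n\to1$.
\item[\bf T] Either $F$ is in the domain of attraction of the normal law (for sums), or
\begin{equation}\label{eq:T}
\limsup_{x\to\infty}\frac{x^2\,\ov F(x)}{\E[X^2\wedge x^2]}>0\,.
\end{equation}
\end{enumerate}
Condition {\bf G} allows for growth as slow as $\log n$ and as fast as $\exp(n/\log n)$. The first alternative in {\bf T} means that $x^2\P(|X|>x)=o(\E[X^2\wedge x^2])$. Hence {\bf T} can fail only if the negative part $X^-$ has infinite variance and $F(-x)\neq O(\ov F(x))$. In particular, {\bf T} holds for all non-negative, all symmetric and all finite variance steps, however irregular their tails are.

Let $\Lambda(x)=\exp(-\ex^{-x})$ and $\Phi_\alpha(x)=\exp(-x^{-\alpha})\1(x>0)$. Theorem~\ref{thm:types} states that, under {\bf G} and {\bf T}, the limits in \eqref{eq:conv} are up to affine maps exactly the following:
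\[
\begin{array}{lll}
{\rm (I)}&\Lambda(x)\,;&\\[1mm]
{\rm (II)}&\Phi_\alpha(x)\,,&\alpha>0\,;\\[1mm]
{\rm (III)}&\Phi_\alpha(x)\,\1(x\ge b)\,,&\alpha\ge2\,,\ b>0\,;\\[1mm]
{\rm (IV)}&\Lambda(x)\,\1(x\ge b)\,,&b\in\R\,;\\[1mm]
{\rm (V)}&\Lambda(x)\,\Lambda(\beta x+b)\,,\qquad&0<\beta<1\,,\ b\in\R\,.
\end{array}
\]
Neither condition can simply be dropped. Without $p_{n+1}/p_n\to1$ every distribution is a limit, and without {\bf T} the Weibull law appears.

For steps with mean zero and variance one we also prove converse results, which recover information about $F$ and $(p_n)$ from $H$. They are summarized in Table~\ref{tab:1}, where $g_n=\sqrt{2n\log p_n}$ and $\RV(\gamma)$ stands for regular variation with index $\gamma$. For example, the ratio $\beta$ of the two scales in (V) must be the index of regular variation of $\log p_n$, and the steps must have a stretched exponential tail with exponent $2\beta/(1+\beta)$.

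\begin{table}[ht]
\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
Limit&Tail&Growth&Conditions are\\ \hline
(II)&$\ov F\in\RV(-\alpha)$&$np_n\ov F(g_n)\to\infty$&necessary, sufficient\\[1mm]
(III)&$\ov F\in\RV(-\alpha)$&$np_n\ov F(g_n)\to b^{-\alpha}$&necessary, sufficient\\[1mm]
(IV)&$-\log\ov F\in\RV(0)$&$\log p_n\in\RV(0)$&necessary\\[1mm]
(V)&$-\log\ov F\in\RV\big(\frac{2\beta}{1+\beta}\big)$&$\log p_n\in\RV(\beta)$&necessary\\[1mm] \hline
\end{tabular}
\end{center}
\caption{The non-Gumbel limits under {\bf G}, for $\E[X]=0$ and $\var(X)=1$.}\label{tab:1}
\end{table}

Since $F$ has no regularity, we do not try to approximate $\P(S_n>x)$. We compare \eqref{eq:conv} at two times $n-m$ and $n$. The profile $\mu=-\log H$ is the same at both times, and in between the walks diffuse and their number grows. Thus $\mu$ should be a travelling wave of a linear heat equation. The exponents of such a wave solve a quadratic equation, which explains why (V) has two factors and never three. The obstacle is that big jumps can carry walks from far behind into the extremal region. We control this effect by exchangeability, at times when the level $d_n$ advances sufficiently fast.

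Section~\ref{sec:pre} contains notation and the known results that we use. In Section~\ref{sec:cond} we study the walk conditioned on a large value and derive the evolution equation. The theorems, their proofs and examples for all five families are in Section~\ref{sec:main}. Earlier work is discussed in Section~\ref{sec:related}.

\section{Preliminaries I}\label{sec:pre}
\subsection{Tails and types}
We write $T_n(y)=\P(S_n>y)$, $L_n=\log p_n$ and $X_n^*=\max_{i\le n}X_i$. Note that $p_{n+1}/p_n\to1$ implies $L_n=o(n)$. The letter $Z$ denotes a standard normal variable with tail $\ov\Phi$, and $c,C$ are positive constants which may change from line to line.

Let $l<r$ be the endpoints of the support of $H$. The function $\mu=-\log H$ is right-continuous with values in $[0,\infty]$, and \eqref{eq:conv} is equivalent to
\begin{equation}\label{eq:tail}
p_n\,T_n(d_n+c_nx)\to\mu(x)
\end{equation}
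at the continuity points of $H$. We freely use the convergence to types theorem \cite{EKM} and the basic theory of regular variation, including the Potter bounds \cite{BGT}.

\subsection{The normal domain of attraction}
Suppose that $F$ is in this domain and $\E[X]=0$. Then $\E[|X|^\gamma]<\infty$ for $\gamma<2$, and the first absolute moments converge in the central limit theorem \cite{AG}. Hence $S_m/B_m\std Z$ for $B_m=\sqrt{\pi/2}\,\E[|S_m|]$. The sequence $(B_m)$ is non-decreasing and subadditive, and $B_m\ge c\sqrt m$. Since $\inf_m\P(S_m\ge0)>0$,
\begin{equation}\label{eq:mono}
T_j(y)\le C\,T_n(y)\,,\qquad 0\le j\le n\,,\quad y\in\R\,.
\end{equation}

\subsection{Relative entropy}
Let $\Ent(Q|P)=\int\log(dQ/dP)\,dQ$. If $Q$ is an exchangeable law on $\R^n$ with $m$-dimensional marginal $Q_m$, and $G$ is a law on $\R$, then
\begin{equation}\label{eq:super}
[n/m]\;\Ent(Q_m|G^{\otimes m})\le\Ent(Q|G^{\otimes n})\,;
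\end{equation}
see Csisz\'ar \cite{Cs}. By Pinsker's inequality, vanishing entropy implies vanishing total variation distance. We also use the bound $Q(A)\log(1/P(A))\le\Ent(Q|P)+\log2$.

\subsection{A convolution equation}
The following is a special case of a theorem of Deny \cite{Deny}.
\begin{theorem}[Deny]\label{thm:deny}
Let $\la,s>0$ and $\delta\in\R$. Suppose that $f\ge0$ is locally integrable and $f(x)=\la\,\E[f(x+\delta-sZ)]$ on $\R$. Then $f$ is a.e.\ a non-negative linear combination of the functions $\ex^{-\theta x}$, where $\theta$ runs through the real roots of $\log\la-\theta\delta+\theta^2s^2/2=0$.
\end{theorem}

\subsection{Large deviations}\label{sec:ld}
The results of this subsection are not needed to show that the list (I)--(V) is complete. Assume $\E[X]=0$ and $\var(X)=1$. Then
\begin{equation}\label{eq:lower}
\log T_n(y)\ge-(1+o(1))\frac{y^2}{2n}\,,\qquad y/\sqrt n\to\infty\,,\quad y/n\to0\,.
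\end{equation}
To see this, split the walk into $[y^2/(A^2n)]$ blocks of almost equal length, apply the central limit theorem to each block, and let $A\to\infty$. Taylor's formula and dominated convergence give, uniformly in $h$ as $\theta\downarrow0$,
\begin{equation}\label{eq:mgf}
\log\E[\ex^{\theta X}\1(X\le h)]\le\theta^2/2+o(\theta^2)+\E[\ex^{\theta X}\1(1/\theta<X\le h)]\,.
\end{equation}
If $\E[|X|^3]<\infty$, then $o(\theta^2)$ can be replaced by $O(\theta^3)$.

Two further results are used only in the examples. If all moments of $X$ are finite, then $T_n(x\sqrt n)\sim\ov\Phi(x)$ uniformly for $0\le x\le C\sqrt{\log n}$; see Michel \cite{Mi} and \cite[Section 3.1]{MY}. The next result goes back to A.V. Nagaev \cite{Na69}; see Brosset et al.\ \cite{BKLP} for this version.
\begin{theorem}\label{thm:nag}
Let $(W_n)$ be a centered random walk. Assume that its steps have variance $\sigma^2$, all moments finite, and $-\log\P(W_1>y)\sim qy^\tau$ for some $q>0$ and $\tau\in(0,1)$. Then for $t>0$,
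\[
-n^{-\tau/(2-\tau)}\log\P\big(W_n>t\,n^{1/(2-\tau)}\big)\to\min_{0\le y\le t}\Big(qy^\tau+\frac{(t-y)^2}{2\sigma^2}\Big)\,.
\]
\end{theorem}

\section{Preliminaries II: the walk conditioned on a large value}\label{sec:cond}
\subsection{Two consequences of exchangeability}\label{sec:exch}
Fix $1\le m<n$ and $y$ with $T_n(y)>0$. Under $\Q=\P(\,\cdot\mid S_n>y)$ the steps $X_1,\ldots,X_n$ are exchangeable. The first $m$ of them have the $\P$-density
\[
\varphi=T_{n-m}(y-S_m)/T_n(y)\,.
\]
With $k=[n/m]$, inequality \eqref{eq:super} becomes
\begin{equation}\label{eq:ent}
\E[\varphi\log\varphi]\le-k^{-1}\log T_n(y)\,.
\end{equation}
Assume $\E[X]=0$, and choose $\eta_0>0$ with $\P(X>\eta_0)\P(X<-\eta_0)>0$. If $m=1$ and $\log T_n(y_n)=o(n)$, then $\varphi\to1$ in $L^1$. Since $\varphi$ is monotone in $X_1$, we obtain
\begin{equation}\label{eq:ratio}
T_{n-1}(y_n\pm\eta_0)\sim T_n(y_n)\qquad\mbox{whenever }\log T_n(y_n)=o(n)\,.
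\end{equation}

The second inequality does not involve the size of $T_n(y)$. Let $\xi_i=S_{im}-S_{(i-1)m}$ for $1\le i\le k$, and $\xi_0=S_n-S_{km}$.
\begin{lemma}\label{lem:speed}
If $\E[X]=0$, $y\ge0$ and $w>0$, then
\[
\E_\Q\Big[\sum_{i=0}^k\xi_i^-\Big]\le k\,\E[|S_m|]\,,\qquad
\Q(S_{n-m}\le y-w)\le\frac1k+\frac{y/k+\E[|S_m|]}w\,.
\]
\end{lemma}
\begin{proof}
As functions of $\xi_i$, the variable $\xi_i^-$ decreases and $\P(S_n>y\mid\xi_i)$ increases. They are therefore negatively correlated, and $\E_\Q[\xi_i^-]\le\E[\xi_i^-]\le\E[|S_m|]/2$. This gives the first bound.

Let $J$ be the number of $i\in\{1,\ldots,k\}$ with $S_n-\xi_i\le y-w$. Then
\[
J\,(S_n-y+w)\le\sum_{i=0}^k\xi_i^+=(S_n-y)+y+\sum_{i=0}^k\xi_i^-\,.
\]
Hence $J\le1+(y+\sum_i\xi_i^-)/w$ on $\{S_n>y\}$. By exchangeability, the probability in question equals $\E_\Q[J]/k$.
\end{proof}

\subsection{One big jump}
\begin{lemma}\label{lem:jump}
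Let $h_n>0$, $\gamma_n=o(h_n)$ and $S_j'=S_j-j\gamma_n$. Assume that $\max_{j\le n}|S_j'|/h_n\stp0$ along a subsequence. Then the following holds along this subsequence for every $\vep>0$.
\begin{enumerate}
\item $\P(S_n'>y)\ge(1-o(1))\,n\ov F(y+\vep h_n)$ uniformly for $y\ge0$.
\item Suppose that $p_n\max_{j\le n}\P(S_j'>zh_n)$ and $np_n\ov F(\eta h_n)$ are bounded for some $z,\eta>0$. Then for $x>z+\eta$,
\[
p_n\,\P(S_n'>xh_n)\le np_n\ov F((x-\vep)h_n)+o(1)\,.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The assumption implies $n\ov F(\vep h_n)\to0$. Part (1) follows from Bonferroni's inequality for the events $\{X_i>y+\vep h_n,\,S_n'-X_i\ge-\vep h_n\}$.

In (2) we may assume $2\vep<x-z-\eta$. On $\{S_n'>xh_n\}$ there are three possibilities. First, $X_n^*>(x-\vep)h_n$; this gives the main term. Second, $X_i>\eta h_n$ and $S_n'-X_i>\vep h_n$ for some $i$; this has probability $o(n\ov F(\eta h_n))$. Third, $X_n^*\le\eta h_n$. In the last case $(S_j')$ is below $(2\vep+\eta)h_n$ when it first exceeds $\vep h_n$, and it gains more than $zh_n$ afterwards. By the strong Markov property this has probability $o(\max_{j\le n}\P(S_j'>zh_n))$.
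\end{proof}

\subsection{The evolution of the limiting tail}\label{sec:evol}
In this subsection we assume that \eqref{eq:conv} holds, $p_{n+1}/p_n\to1$, $F$ is in the normal domain of attraction and $\E[X]=0$. Monotonicity of $(p_n)$ is not needed. After a shift of $H$, we may also assume that $0\in(l,r)$ is a continuity point.

For $x>l$ we have $T_n(d_n+c_nx)\to0$, hence $(d_n+c_nx)/B_n\to\infty$. Therefore
\begin{equation}\label{eq:basic}
d_n/\sqrt n\to\infty\,,\qquad\liminf_{n\to\infty}\rho_n\ge|l|>0\,,\quad\mbox{where }\rho_n=d_n/c_n\,.
\end{equation}
By Doob's inequality, Lemma~\ref{lem:jump} applies with $h_n=d_n$ and $\gamma_n=0$. Its first part gives
\begin{equation}\label{eq:2d}
np_n\ov F(2d_n)=O(1)\,.
\end{equation}

\begin{lemma}\label{lem:small}
We have $c_{n-1}/c_n\to1$, $(d_n-d_{n-1})/c_n\to0$ and $c_n\to\infty$.
\end{lemma}
\begin{proof}
At continuity points $x$ we have $p_{n-1}T_{n-1}(d_n+c_nx)\to\mu(x)$. This follows from \eqref{eq:ratio} for $x<r$ and from \eqref{eq:mono} for $x\ge r$. Convergence to types gives the first two claims. Suppose $c_n\le C$ along a subsequence. Then \eqref{eq:ratio} shows that $\mu(x')=\mu(x)$ for all continuity points $x<r$ and $x'$ with $|x-x'|<\eta_0/C$. So $\mu$ is constant, which is impossible.
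\end{proof}

For $0\le m\le n/2$ define
\[
\bz_{n,m}=\Big(\frac{c_{n-m}}{c_n}\,,\ \frac{d_n-d_{n-m}}{c_n}\,,\ \frac{p_n}{p_{n-m}}\,,\ \frac{B_m}{c_n}\Big)\,,\qquad v_{n,m}=\frac{m\,d_n}{n\,c_n}\,.
\]
The vector $\bz_{n,m}$ lies in $E=(0,\infty)\times\R\times(0,\infty)\times[0,\infty)$ and starts at $\bz_0=(1,0,1,0)$. A {\em limit state} is a limit $(a,\delta,\la,s)\in E$ of $\bz_{n,m}$ along a sequence of pairs $(n,m)$ with $n\to\infty$.

By Lemma~\ref{lem:small}, the increments of $m\mapsto\bz_{n,m}$ tend to zero uniformly as long as $\bz_{n,m}$ is in a compact subset of $E$. This has two consequences, also along subsequences of $n$.
\begin{enumerate}
\item[\bf E1] Let $O$ be an open neighborhood of $\bz_0$ with compact closure in $E$. If $\bz_{n,m}$ leaves $O$, then the first exits have a limit state on the boundary of $O$.
\item[\bf E2] Let $m_n\le n/2$. If all limit states with $m\le m_n$ lie in a compact set $\mathcal C\subset E$, then $\max_{m\le m_n}{\rm dist}(\bz_{n,m},\mathcal C)\to0$.
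\end{enumerate}
Here {\bf E2} follows from {\bf E1} applied to small neighborhoods of $\mathcal C$.

\begin{proposition}\label{prop:evol}
Let $\bz_{n,m}\to(a,\delta,\la,s)\in E$, and put
\[
\mu^*(x)=\la\,\E\Big[\mu\Big(\frac{x+\delta-sZ}a\Big)\Big]\,,\qquad u=\limsup\frac mn\,,\qquad v=\limsup v_{n,m}\,.
\]
\begin{enumerate}
\item We have $\mu^*\le\mu$. In particular, $s=0$ if $l>-\infty$ or $r<\infty$.
\item If $v<\infty$, $x\in(l,r)$ and $0<w<x-(al-\delta)$, then
\[
\mu^*(x)\ge\Big(1-2u-\frac{2v+2u|x|+s}w\Big)\mu(x)\,.
\]
In particular, $\mu^*=\mu$ if $l=-\infty$, $r=\infty$ and $v<\infty$.
\item If $r=\infty$ and $m=O(n/L_n)$, then $\mu^*=\mu$ on $\R$.
\end{enumerate}
\end{proposition}
\begin{proof}
Both $\mu$ and $\mu^*$ are right-continuous, so we may omit countably many $x$. Put $y=d_n+c_nx$. The variables $\psi=p_nT_{n-m}(y-S_m)$ converge in distribution on $[0,\infty]$ to $\la\mu((x+\delta-sZ)/a)$. Moreover $\E[\psi]=p_nT_n(y)\to\mu(x)$. Fatou's lemma gives (1).

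For (2), observe that
\[
p_n\P(S_n>y\,,S_{n-m}>y-wc_n)=\E\big[\psi\wedge p_nT_{n-m}(y-wc_n)\big]\,.
\]
The truncation level is bounded by the choice of $w$. So the upper limit of the right side is at most $\mu^*(x)$. Lemma~\ref{lem:speed} and $1/k\le2m/n$ bound the left side from below. If $l=-\infty$, then $u=0$ by \eqref{eq:basic}, and we can let $w\to\infty$.

In (3) we have $T_n(y)\ge c/p_n$. By \eqref{eq:ent} the variables $\varphi=\psi/\E[\psi]$ are uniformly integrable. If $\mu(x)<\infty$, this gives $\mu^*(x)=\mu(x)$. If $\mu(x)=\infty$ and $\mu^*(x)<\infty$, then $\varphi\stp0$, which contradicts $\E[\varphi]=1$.
\end{proof}

To use part (2) we need times at which $\bz_{n,m}$ moves before $v_{n,m}$ becomes large. If $y_n/n^{1/3}\to\infty$, then infinitely many $n$ satisfy $y_j/j^{1/3}\le y_n/n^{1/3}$ for all $j\le n$. We call them the {\em peaks} of $(y_n)$. At a large peak,
\begin{equation}\label{eq:peak}
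y_n-y_{n-m}\ge\frac{m\,y_n}{3n}\,,\qquad0\le m<n\,.
\end{equation}

\section{Main results}\label{sec:main}
\subsection{The possible limit laws}
\begin{theorem}\label{thm:types}
Assume {\bf G} and {\bf T}. If \eqref{eq:conv} holds with a non-degenerate $H$, then $H$ is of the type of one of the distributions {\rm(I)--(V)}. Conversely, each of these distributions is the limit in \eqref{eq:conv} for some $(p_n)$ and $F$ satisfying {\bf G} and {\bf T}.
\end{theorem}
\begin{proof}
The converse is proved in Examples~\ref{ex:1}--\ref{ex:3}. Put $N_n=np_n$. This sequence increases, and $N_{n+1}/N_n\to1$.

\medskip\noindent{\em Step 1: Condition \eqref{eq:T} leads to {\rm(II)}.}
Let $h\to\infty$ along a sequence with $\E[(X/h)^2\wedge1]\le C\ov F(h)$. By Helly's theorem we may assume that $\ov F(hx)/\ov F(h)\to\pi(x)<\infty$ at the continuity points $x>0$ of some function $\pi$. Clearly $\pi\ge1$ on $(0,1)$ and $\pi\le1$ on $(1,\infty)$.

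Fix $t>0$, choose $n=n(h)$ with $N_n\ov F(h)\to t$, and put $\gamma_n=\E[X\1(|X|\le h)]$. Truncation and Kolmogorov's inequality give, for $0<\vep\le1$,
\[
\P\Big(\max_{j\le n}|S_j-j\gamma_n|>\vep h\Big)\le\vep^{-2}\,n\,\E[(X/h)^2\wedge1]=O(1/p_n)\,.
\]
Thus Lemma~\ref{lem:jump} applies for all $z,\eta>0$. At continuity points,
\[
\P(M_n\le n\gamma_n+hx)\to H_t(x)=\ex^{-t\pi(x)}\1(x>0)\,.
\]
Since $0<H_t<1$ on $(0,1)$, tightness in \eqref{eq:conv} shows that $h/c_n$ and $(n\gamma_n-d_n)/c_n$ are bounded. If $h/c_n\to0$ along a subsequence, then $H$ has an atom of mass at least $\ex^{-t}$. This is impossible for small $t$. So $H_t$ is of the type of $H$ for all small $t$. The $H_t$ are powers of each other, so $H$ is max-stable. Its left endpoint is finite, hence it is a Fr\'echet law.

From now on $F$ is in the normal domain of attraction. We center $X$ and work in the setting of Section~\ref{sec:evol}. By {\bf G}, all limit states have $\la\ge1$.

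\medskip\noindent{\em Step 2: The right endpoint $r$ is infinite.}
Suppose $r<\infty$, and let $n$ run through the peaks of $y_n=d_n+(r+1)c_n$. By \eqref{eq:peak},
\[
v_{n,m}/3\le(d_n-d_{n-m})/c_n+(r+1)(1-c_{n-m}/c_n)\,.
\]
As long as $\bz_{n,m}$ is within distance $\eta$ of $\bz_0$, this and \eqref{eq:basic} give $v_{n,m}+m/n\le C\eta$. For small $\eta$ the vector must therefore leave this neighborhood. By {\bf E1} there is a limit state at distance $\eta$ from $\bz_0$ with
\[
u+v\le C\eta\,,\qquad\delta+(r+1)(1-a)\ge0\,.
\]
Proposition~\ref{prop:evol}(1) gives $s=0$ and $ar-\delta\le r$. For small $\eta$, part (2) with $w=1\wedge(|l|/2)$ shows that $\mu^*>0$ on $(0,r)$. Hence $ar-\delta=r$, and the last displayed inequality turns into $a\le1$.

Now $\mu\ge\mu^*$ reads $\mu(r-z)\ge\la\mu(r-z/a)$ for $z>0$. If $a<1$, iteration gives $\mu=\infty$ on $(-\infty,r)$, which contradicts $l<r$. So $a=1$, $\delta=0$ and $\la=1$. The limit state is then $\bz_0$, a contradiction.

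\medskip\noindent{\em Step 3: The case $\rho_*=\liminf\rho_n<\infty$ leads to {\rm(II)} or {\rm(III)}.}
Let $U=(1/\ov F)^\leftarrow$ and $q=(1/\mu)^\leftarrow$ be the left-continuous inverses. By Step 2, $q(t)\to\infty$ as $t\to\infty$. Consider any subsequence with $\rho_n\le R$. In view of \eqref{eq:mono} and \eqref{eq:2d}, Lemma~\ref{lem:jump} applies with $h_n=d_n$, $z=1$ and $\eta=2$. It shows that $N_n\ov F(d_n+c_nx)\to\mu(x)$ at continuity points $x>3R$. Hence, for some $t_R$,
\begin{equation}\label{eq:U}
(U(N_nt)-d_n)/c_n\to q(t)\qquad\mbox{at continuity points }t>t_R\,.
\end{equation}
Let $n$ and $n'$ be two such subsequences with $N_{n'}/N_n\to\la\in(0,\infty)$. We compare \eqref{eq:U} for both at two distant values of $t$. This shows that $c_{n'}/c_n\to a(\la)\in(0,\infty)$ and $(d_{n'}-d_n)/c_n\to\delta(\la)\in\R$. Moreover, for $t\wedge\la t>t_R$,
\begin{equation}\label{eq:q}
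q(\la t)=a(\la)q(t)+\delta(\la)\,,\qquad\rho_{n'}=\frac{\rho_n+\delta(\la)}{a(\la)}+o(1)\,.
\end{equation}
In particular, $\rho_{n'}-\rho_n\to0$ if $\la=1$.

Choose $n$ with $\rho_n\to\rho_*$, and put $R=\rho_*+2$. By Lemma~\ref{lem:small}, $(\rho_j)$ has vanishing increments while it is bounded. If the index $n'$ nearest to $n$, on either side, with $\rho_{n'}>\rho_*+1$ satisfied $N_{n'}/N_n\to1$ along a subsequence, this would contradict the previous remark. So there is $\la_0>1$ such that eventually $\rho_{n'}\le R$ whenever $\la_0^{-1}\le N_{n'}/N_n\le\la_0$.

The functional equation in \eqref{eq:q} therefore holds for $1\le\la\le\la_0$, and by iteration for all $\la\ge1$. The function $a(\cdot)$ is multiplicative and measurable, so $a(\la)=\la^\xi$ for some $\xi$. The measure $t^{-\xi}dq(t)$ on $(t_R,\infty)$ is invariant under dilations, hence a multiple of $dt/t$. Since $q$ is unbounded, we have for large $t$
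\[
q(t)=A+A'\log t\qquad\mbox{or}\qquad q(t)=A+A't^\xi\,,\quad\xi>0\,,
\]
with $A'>0$. In the first case \eqref{eq:q} with $\la=1/\la_0$ gives $\rho_{n'}\to\rho_*-A'\log\la_0$. This contradicts the definition of $\rho_*$.

In the second case put $\zeta_n=|\rho_n+A|$. Then \eqref{eq:q} reads $\zeta_{n'}=(N_n/N_{n'})^\xi\zeta_n+o(1)$. This holds uniformly for $N_n\le N_{n'}\le2N_n$, provided that $\zeta_n$ and $\zeta_{n'}$ are below a fixed bound. Because the increments vanish, a bound on $\zeta_n$ carries over to $\zeta_{n'}$ up to $o(1)$. We start from a large index of our subsequence and double $N_n$ repeatedly. This gives $\zeta_n\to0$ along the full sequence.

Now \eqref{eq:U} yields $U(N_nt)/c_n\to A't^\xi$ for all large $t$. Hence $U\in\RV(\xi)$ and $\ov F\in\RV(-\alpha)$ with $\alpha=1/\xi$. All moments of order below two are finite, so $\alpha\ge2$. Furthermore, $M_n/U(N_n)$ converges to a law of the type of $H$, with some left endpoint $b\ge0$. Lemma~\ref{lem:jump} applies with $h_n=U(N_n)$, any $z>b$ and any $\eta>0$. It gives
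\begin{equation}\label{eq:fre}
M_n/U(np_n)\std Y\sim\Phi_\alpha(x)\,\1(x\ge b)\,.
\end{equation}

\medskip\noindent{\em Step 4: If $\rho_n\to\infty$, there are times at which the profile is translated.}
We first show that every limit state has $a\le1$. Proposition~\ref{prop:evol}(1) gives $\mu(x)\ge\E[\mu((x+\delta-sZ)/a)]$. Suppose $a>1$. The Markov chain with transitions $x\mapsto(x+\delta-sZ)/a$ then has a limit law which does not depend on its starting point. Iteration gives $\mu(x)\ge\mu(z)/2>0$ for some $z$ and all $x$. This contradicts $\mu(\infty)=0$.

For $D\ge0$ let $m(D)$ be the smallest $m\le n/2$ with $d_n-d_{n-m}\ge Dc_n$, and $m(D)=[n/2]$ if there is none. We claim that along some subsequence of $n$ the following holds for every $D>0$. The vectors $\bz_{n,m(D)}$ are relatively compact in $E$, and all their limits satisfy
\begin{equation}\label{eq:good}
a=1\,,\qquad\delta=D\,,\qquad v\le3D\,,\qquad u=0\,.
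\end{equation}

Fix an integer $K\ge2D$, and let $n$ run through the peaks of $y_n=d_n-Kc_n\sim d_n$. By \eqref{eq:peak},
\begin{equation}\label{eq:peakK}
(d_n-d_{n-m})/c_n\ge K(1-c_{n-m}/c_n)+(1-o(1))\,v_{n,m}/3\,.
\end{equation}
A limit state with $m\le m(D)$ has $\delta\le D$ and $a\le1$. By \eqref{eq:peakK} it also has $\delta\ge0$ and $a\ge1-D/K\ge1/2$. The inequality $\mu(0)\ge\mu^*(0)$ then gives
\[
\mu(0)\ge\la\,\mu(2D)/2\,,\qquad\mu(0)\ge\P(Z>1)\,\mu(D-s)\quad\mbox{if }s\ge D\,.
\]
So $\la$ and $s$ are bounded by constants which depend on $D$ but not on $K$. By {\bf E2}, all these bounds hold for $\bz_{n,m}$ up to $o(1)$, uniformly in $m\le m(D)$. Then \eqref{eq:peakK} gives $v_{n,m}\le3(d_n-d_{n-m})/c_n+o(1)$. In particular $m(D)=o(n)$, so the level $D$ is really reached. For each $K$ we pick one peak $n\ge K$ at which all errors are below $1/K$ for $m\le m(K/2)$. These indices form the required subsequence.

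\medskip\noindent{\em Step 5: The case $\rho_n\to\infty$, $l=-\infty$ leads to {\rm(I)} or {\rm(V)}.}
By \eqref{eq:good} and Proposition~\ref{prop:evol}(2), for every $\delta>0$ there are $\la$ and $s$ such that
\[
\mu(x)=\la\,\E[\mu(x+\delta-sZ)]\,,\qquad x\in\R\,.
\]
If $s=0$ for all $\delta$, then the monotone function $\mu$ is exponential. Otherwise Theorem~\ref{thm:deny} shows that $\mu$ is a non-negative combination of at most two exponentials. They are decreasing because $\mu(\infty)=0$.

\medskip\noindent{\em Step 6: The case $\rho_n\to\infty$, $l>-\infty$ leads to {\rm(IV)}.}
Here $\mu=\infty$ to the left of $l$. We must exclude that this infinite mass feeds the region $(l,\infty)$ through rare jumps of order $c_n$.

Fix $w>0$ and $0<\delta\le w/9$. We use the subsequence from Step 4 and put $m=m(\delta)$. We may assume that $\bz_{n,m}\to(1,\delta,\la,0)$ and $v_{n,m}\to v\le w/3$. It suffices to prove
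\begin{equation}\label{eq:exp}
\mu(x)=\la\,\mu(x+\delta)\,,\qquad x>l+w\,.
\end{equation}
Indeed, this makes $\mu$ exponential on $(l+w,\infty)$ for every $w>0$. If $v=0$, then \eqref{eq:exp} follows from Proposition~\ref{prop:evol}(1) and (2). So let $v>0$.

Fix $x>l+w$ such that $x$ and $x+\delta$ are continuity points. Put $y=d_n+c_nx$, and use the notation $\Q,k,\xi_i$ of Section~\ref{sec:exch}. Note that $k\to\infty$. Given $D\ge0$, fix an integer $j>3D/v$. By \eqref{eq:good}, eventually $jm\ge m(D)$. By \eqref{eq:mono} and Step 4,
\[
p_nT_{n-jm}\big(y-(D+w)c_n\big)\le Cp_nT_{n-m(D)}\big(y-(D+w)c_n\big)=O(1)\,,
\]
because $x-w>l$. Thus the $\P$-density of $(X_1,\ldots,X_{jm})$ under $\Q$ is bounded on the event $\{S_{jm}\le(D+w)c_n\}$. Since $B_{jm}\le jB_m=o(c_n)$, we obtain for every $\vep>0$
\begin{equation}\label{eq:gap}
\Q\big(|S_{jm}|>\vep c_n\,,\ S_{jm}\le(D+w)c_n\big)\to0\,.
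\end{equation}
Under $\Q$ the sequence $(S_n-d_n)/c_n$ is tight. By Lemma~\ref{lem:speed}, in $\Q$-probability,
\begin{equation}\label{eq:mean}
\frac1{kc_n}\sum_{i=1}^k\xi_i^+\le\frac1{kc_n}\Big(S_n+\sum_{i=0}^k\xi_i^-\Big)\to v\le w/3\,.
\end{equation}

Call block $i$ {\em small} if $|\xi_i|\le\vep c_n$. By \eqref{eq:gap} with $D=0$ and $j=1$, all but a vanishing fraction of the blocks are small or exceed $wc_n$. By \eqref{eq:mean}, at least half of the blocks are small with $\Q$-probability tending to one. Now let $D>w$, choose $j$ as above and take $\vep=w/(2j)$. By exchangeability,
\[
\Q\big(w<\xi_1/c_n\le D\,,\ \mbox{blocks }2,\ldots,j\mbox{ are small}\big)\ge2^{-j}\,\Q(w<\xi_1/c_n\le D)-o(1)\,.
\]
On the event on the left, $w/2<S_{jm}/c_n\le D+w$. Its probability therefore tends to zero by \eqref{eq:gap}. Hence $\Q(w<\xi_1/c_n\le D)\to0$ for every $D$. Also $\limsup\Q(\xi_1>Dc_n)\le v/D$ by \eqref{eq:mean} and exchangeability.

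Together with \eqref{eq:gap} for $j=1$, this proves that $\xi_1/c_n\to0$ in $\Q$-probability. Consequently $T_n(y)\le(1+o(1))T_{n-m}(y-\vep c_n)$ for every $\vep>0$, and so $\mu(x)\le\la\mu(x+\delta)$. Proposition~\ref{prop:evol}(1) gives the reverse inequality. By right-continuity, \eqref{eq:exp} follows.
\end{proof}

\begin{remark}
Relation \eqref{eq:tail} implies that the point processes of the variables $c_n^{-1}(S_{ni}-d_n)$, $i\le p_n$, converge on $(l,\infty]$ to a Poisson process whose mean measure has tail $\mu$; see \cite[Theorem 5.3]{Re}. So Theorem~\ref{thm:types} also lists these mean measures. Since {\bf T} holds for non-negative steps, the theorem applies under {\bf G} to the diagonal of $\mathbf X\mathbf X^\top$. Here $\mathbf X$ is any $p_n\times n$ matrix whose entries are iid with a fixed law and non-constant modulus.
\end{remark}

\subsection{Fr\'echet and truncated Fr\'echet convergence}
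In this and the next subsection the steps have finite variance. Recall that $g_n=\sqrt{2nL_n}$ and $U=(1/\ov F)^\leftarrow$.
\begin{theorem}\label{thm:frechet}
Assume {\bf G}, $\E[X]=0$ and $\var(X)=1$. Let $\alpha>0$ and $b\ge0$. Then \eqref{eq:conv} holds for some constants with $H(x)=\Phi_\alpha(x)\1(x\ge b)$ if and only if
\[
\ov F\in\RV(-\alpha)\qquad\mbox{and}\qquad np_n\ov F(g_n)\to b^{-\alpha}\in(0,\infty]\,.
\]
In this case one can choose $d_n=0$ and $c_n=U(np_n)$.
\end{theorem}
\begin{proof}
If \eqref{eq:conv} holds with this $H$, then we are in the case of Step 3 above. So $\ov F\in\RV(-\alpha)$, and \eqref{eq:fre} holds. Put $h_n=U(np_n)$. It remains to show, for $\ov F\in\RV(-\alpha)$, that \eqref{eq:fre} is equivalent to $g_n/h_n\to b$.

Consider a subsequence with $g_n/h_n\to b'\in[0,\infty]$. For $x<b'$ we have $p_nT_n(xh_n)\to\infty$, by \eqref{eq:lower} or, if $x\le0$, by the central limit theorem. For $x>b'$ put $y=xh_n$ and $\theta=2L_n/y$. By the Potter bounds,
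\[
n\,\ex^{\theta y/4}\,\ov F(1/\theta)\le Cp_n^{-1/2}L_n^{\alpha+1}\to0\,.
\]
The exponential Markov inequality and \eqref{eq:mgf} yield
\[
\P(S_n>y\,,X_n^*\le y/4)\le\exp\big(-2L_n+((b'/x)^2+o(1))L_n\big)=o(1/p_n)\,.
\]
Hence $p_nT_n(xh_n)$ is bounded for each $x>b'$. By Lemma~\ref{lem:jump} it converges to $x^{-\alpha}$. So \eqref{eq:fre} holds along the subsequence with $b'$ in place of $b$, where $b'=\infty$ means that $M_n/h_n\stp\infty$. This proves the equivalence.
\end{proof}

\subsection{Limits which are not max-stable force regular variation}
\begin{theorem}\label{thm:crit}
Assume {\bf G}, $\E[X]=0$ and $\var(X)=1$. Suppose that \eqref{eq:conv} holds with $H$ of type {\rm(III)}, {\rm(IV)} or {\rm(V)}, and put $\beta=0$ in the first two cases. Then $(\log p_n)\in\RV(\beta)$ and
\begin{equation}\label{eq:crit}
-\log\ov F\big((1-\beta)g_n\big)\sim(1-\beta^2)\log(np_n)\,.
\end{equation}
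In particular, $-\log\ov F\in\RV(2\beta/(1+\beta))$.
\end{theorem}
Theorems~\ref{thm:types}, \ref{thm:frechet} and \ref{thm:crit} have the following immediate consequence.
\begin{corollary}
Assume {\bf G}, $\var(X)<\infty$, and \eqref{eq:conv} with a non-degenerate $H$. Then $H$ is a Gumbel law unless $-\log\ov F$ is regularly varying with index in $[0,1)$. It is a Gumbel or Fr\'echet law unless $(\log p_n)$ is regularly varying with index in $[0,1)$.
\end{corollary}

The proof of Theorem~\ref{thm:crit} needs two lemmas. In both we work in the setting of Section~\ref{sec:evol} with $\var(X)=1$. We put
\[
R_n=d_n/g_n\,,\qquad\sigma_n=n/(c_ng_n)\,.
\]
By \eqref{eq:lower}, $\liminf R_n\ge1$.

\begin{lemma}\label{lem:two}
Let $\mu(x)=A_1\ex^{-x}+A_2\ex^{-\beta x}$ with $A_1,A_2>0$ and $0<\beta<1$. Then $\limsup\sigma_n\le1$. Uniformly for $m\le\max(n/L_n,n/\rho_n)$,
\[
d_n-d_{n-m}=\frac{(1+\beta)m}{2c_n}+o(c_n)\,,\qquad L_n-L_{n-m}=\frac{\beta m}{2c_n^2}+o(1)\,.
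\]
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:evol}(2) and (3), limit states with $m$ in this range satisfy $\mu^*=\mu$. Comparing exponents and coefficients, we get
\begin{equation}\label{eq:curve}
a=1\,,\qquad\delta=(1+\beta)s^2/2\,,\qquad\log\la=\beta s^2/2\,,
\end{equation}
where $s^2=\lim m/c_n^2$.

First let $m\le n/L_n$ and $y=d_n+c_nx$. The density $\varphi$ converges in distribution to $\la\mu(x+\delta-sZ)/\mu(x)$. As $x\to-\infty$, this variable tends to $\exp(sZ-s^2/2)$. Two applications of Fatou's lemma in \eqref{eq:ent} give $s^2/2\le1$. So these limit states lie in a compact set. By {\bf E2} with $m=[n/L_n]$ we get $\limsup\sigma_n\le1$.

If $m\le n/\rho_n$, then $m/c_n^2\le\sigma_n/R_n\le1+o(1)$. Thus $s^2\le2$ in the whole range. The lemma follows from \eqref{eq:curve} and {\bf E2}.
\end{proof}

\begin{lemma}\label{lem:mgf}
Let $n$ run through a subsequence, $h_n\ge g_n$ and $0<\kappa'<\kappa$. Assume that for some $j_0$ and all $j_0\le j\le n$,
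\[
d_j\le Ch_n(j/n)^\kappa\,,\qquad L_j\ge cL_n(j/n)^{\kappa'}\,.
\]
Let $A>0$ and $\theta=AL_n/h_n$. Then there are $\vep,c'>0$ such that eventually
\[
n\ov F(\vep h_n)\le\ex^{-c'L_n}\,,\qquad\log\E[\ex^{\theta X}\1(X\le\vep h_n)]\le(1+o(1))\,\theta^2/2+o(1/n)\,.
\]
\end{lemma}
\begin{proof}
For $(2AL_n)^{-1}\le t\le1$ choose $j$ of the order $nt^{1/\kappa}$ with $2d_j\le th_n$. This is possible, and $j\to\infty$ uniformly in $t$, since $L_n=O(n^{\kappa'})$. Put $\gamma=\kappa'/\kappa<1$. By \eqref{eq:2d},
\[
n\ov F(th_n)\le\frac{Cn}{jp_j}\le Ct^{-1/\kappa}\exp(-cL_nt^\gamma)\,.
\]
This proves the first claim. Choose $\vep$ such that $2At\le ct^\gamma/2$ for $t\le\vep$. We cover $(1/\theta,\vep h_n]$ by intervals $(th_n,2th_n]$ with $t=\vep2^{-i}$, and obtain
\[
n\,\E[\ex^{\theta X}\1(1/\theta<X\le\vep h_n)]\le CL_n^{1/\kappa}\exp(-cL_n^{1-\gamma})\to0\,.
\]
Since $\theta\to0$, the second claim follows from \eqref{eq:mgf}.
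\end{proof}

For $0<\beta<1$ put $\tau=2\beta/(1+\beta)$ and $\phi(y)=(1-\beta^2)(y/(1-\beta))^\tau$. The function $y^{1-\tau}(2-y)$ has its unique maximum on $[0,1]$ at $y=1-\beta$. Therefore
\begin{equation}\label{eq:phi}
\phi(y)+(1-y)^2\ge1\ \mbox{ on }[0,1]\,,\quad\mbox{with equality exactly at $y=0$ and $y=1-\beta$}\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
We again use the setting of Section~\ref{sec:evol}.

\medskip\noindent{\em Step 1: In cases {\rm(III)} and {\rm(IV)}, $(L_n)$ is slowly varying.}
By Proposition~\ref{prop:evol}, a limit state with $m\le n/L_n$ satisfies $s=0$ and $\mu(x)=\la\mu((x+\delta)/a)$ on $\R$. The largest finite values of the two sides are $\mu(l)$ and $\la\mu(l)$. Hence $\la=1$, and the state is $\bz_0$. By {\bf E2}, $L_n-L_{n-[n/L_n]}\to0$. It takes $O(L_n)$ such steps to go from $n$ to $n/2$. So $L_{[n/2]}\sim L_n$, which suffices for a monotone sequence. In case (III), relation \eqref{eq:crit} follows from Theorem~\ref{thm:frechet}.

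\medskip\noindent{\em Step 2: In case {\rm(IV)}, $d_n=O(g_n)$.}
We scale $H$ such that $\mu(x)=C\ex^{-x}$ for $x\ge l$. By the proof of Theorem~\ref{thm:types}, $\rho_n\to\infty$. Hence $e_n=d_n+lc_n\sim d_n$. Suppose that $e_n/g_n$ is unbounded, and let $n$ run through its record times. Then $e_j\le e_n(j/n)^{1/2}$ for $j_0\le j\le n$, and so $e_n-e_{n-m}\ge me_n/(2n)$ for $m\le n/2$.

By {\bf E1} there is a limit state different from $\bz_0$ with $u=s=0$ and $v/2\le\delta+l(1-a)$. Proposition~\ref{prop:evol}(1) and (2) with $w=x/2$ show that $\mu^*(x)\sim\mu(x)$ as $x\to\infty$. Hence $a=1$ and $\la=\ex^\delta$. It follows that $\delta>0$ and $v\le2\delta$.

Let $y=e_n-\delta c_n/4$ and $\Q=\P(\,\cdot\mid S_n>y)$. Then $p_nT_n(y)\to\infty$, whereas $p_nT_{n-m}(y-\delta c_n/2)\to\la\mu(l+\delta/4)<\infty$. Hence $\Q(S_m>\delta c_n/2)\to1$. On the other hand, $\pi_n=\P(S_m>\delta c_n/2)\to0$ because $s=0$. By \eqref{eq:ent} we conclude that $mL_n/n\to\infty$ and
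\begin{equation}\label{eq:pin}
\log(1/\pi_n)\le(1+o(1))\,mL_n/n\,.
\end{equation}
Eventually $\delta c_n/2\ge md_n/(5n)$. We apply Lemma~\ref{lem:mgf} with $h_n=d_n$, $\kappa=1/2$, $\kappa'=1/4$ and $A=15$. Here $\theta^2=o(L_n/n)$, since $d_n/g_n\to\infty$. Therefore
\[
\pi_n\le\ex^{-c'L_n}+\exp\big(-(3-o(1))\,mL_n/n\big)\,.
\]
Since $m=o(n)$, this contradicts \eqref{eq:pin}.

\medskip\noindent{\em Step 3: In case {\rm(V)}, $d_n\sim g_n$ and $(L_n)\in\RV(\beta)$.}
Let $m=[\max(n/L_n,n/\rho_n)]$. Then $m\to\infty$ and $m=o(n)$. Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:ode}
\log\frac{L_n}{L_{n-m}}=\frac mn\big(\beta\sigma_n^2+o(1)\big)\,,\qquad
\log\frac{d_n}{d_{n-m}}=\frac mn\Big(\frac{(1+\beta)\sigma_n}{2R_n}+o(1)\Big)\,.
\end{equation}
We combine these relations and use $\sigma_n\le1+o(1)$ and $R_n\ge1-o(1)$:
\begin{align}
\log\frac{R_{n-m}}{R_n}&=\frac m{2n}\Big((1-\sigma_n)(1-\beta\sigma_n)+(1+\beta)\sigma_n(1-R_n^{-1})+o(1)\Big)\nonumber\\
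&\ge\frac m{2n}\Big((1-\beta)\,|1-\sigma_n/R_n|+o(1)\Big)\,.\label{eq:lyap}
\end{align}
Suppose that $R_n\ge1+\vep$ for arbitrarily large $n$, and iterate the map $n\mapsto n-m$. By \eqref{eq:lyap}, the ratio $R$ grows in each step by at least a fixed positive power of $n/(n-m)$. This continues until the index falls below a constant depending only on $\vep$. So $(R_j)$ would be unbounded on a finite set of indices, which is absurd. Hence $R_n\to1$.

Now fix $t>1$, and sum \eqref{eq:lyap} over the iterates $n_i$ between $n$ and $n/t$, with step lengths $m_i$. This gives $\sum_i(m_i/n_i)|1-\sigma_{n_i}|\to0$. By \eqref{eq:ode}, $L_n/L_{[n/t]}\to t^\beta$.

\medskip\noindent{\em Step 4: The tail in cases {\rm(IV)} and {\rm(V)}.}
Let $V=-\log\ov F$. Put $V^*(x)=(1-\beta^2)\log(np_n)$ for $g_n\le x/(1-\beta)<g_{n+1}$. This function is regularly varying with index $2\beta/(1+\beta)$, and we have to show that $V\sim V^*$.

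We have $\liminf V/V^*\ge1$. In case (IV) this follows from \eqref{eq:2d} and Step 2. In case (V) it follows from Step 3, \eqref{eq:lower} and
\[
T_n(d_n)\ge\ov F((1-\beta)g_n)\,T_{n-1}(d_n-(1-\beta)g_n)\,.
\]
Since $\beta<(1+\beta)/2$, the Potter bounds show that Lemma~\ref{lem:mgf} applies with $h_n=g_n$ and $A=2$. This means $\theta=g_n/n$. Fix the corresponding $\vep$, which we may take as small as we like. Suppose that $\limsup V/V^*>1$. We claim that along a subsequence
\begin{equation}\label{eq:nojump}
p_n\,\P(S_n>d_n\,,X_n^*>\vep g_n)\to0\,.
\end{equation}
In case (IV) we can choose $n$ with $np_n\ov F(\vep g_n)\to0$, since $V^*$ is slowly varying.

In case (V), let $0<z<1$, $t=z^{-2/(1-\beta)}$ and $n'=[tn]$. Then $d_{n'}\sim tzg_n$ and $L_{n'}\sim tz^2L_n$. The inequality $T_{n'}(d_{n'})\ge T_n(zg_n)T_{n'-n}(d_{n'}-zg_n)$ and \eqref{eq:lower} give
\begin{equation}\label{eq:behind}
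-\log T_n(zg_n)\ge(z^2-o(1))L_n\,.
\end{equation}
Moreover, $V^*(yg_n)/L_n\to\phi(y)$. Since $V$ is monotone, we can choose $\eta>0$ and a subsequence such that $V(yg_n)\ge(1+\eta)\phi(y)L_n$ for $|y-(1-\beta)|\le\eta$. By \eqref{eq:phi}, along this subsequence,
\[
\liminf\inf_{\vep\le y\le1}\big(V(yg_n)/L_n+(1-y)^2\big)>1\,.
\]
For a grid $\vep=y_0<\cdots<y_k=1$, the probability in \eqref{eq:nojump} is at most
\[
n\ov F(g_n)+n\sum_{i<k}\ov F(y_ig_n)\,T_{n-1}(d_n-y_{i+1}g_n)\,.
\]
If the grid is fine, this is $o(1/p_n)$ by \eqref{eq:mono}, \eqref{eq:behind} and $\log n=o(L_n)$. This proves \eqref{eq:nojump}.

Finally we show that \eqref{eq:nojump} forces a Gumbel limit. Let
\[
\chi=\E[\ex^{\theta X}\1(X\le\vep g_n)]\,,\qquad G(dx)=\chi^{-1}\ex^{\theta x}\1(x\le\vep g_n)F(dx)\,.
\]
Consider the law of the steps given $\{S_n>d_n,\,X_n^*\le\vep g_n\}$. Its density with respect to $G^{\otimes n}$ is at most
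\[
Cp_n\,\chi^n\,\ex^{-\theta d_n}\le\exp\big(L_n+L_n-2L_n+o(L_n)\big)=\ex^{o(L_n)}\,.
\]
Put $m=[n/L_n]$. By \eqref{eq:super}, Pinsker's inequality and \eqref{eq:nojump},
\[
\frac{T_{n-m}(d_n-S_m)}{T_n(d_n)}-\chi^{-m}\ex^{\theta S_m}\stp0\,.
\]
Here $\theta S_m\std\sqrt2Z$, and $\chi^m$ is bounded away from zero and infinity. By Step 1 or Lemma~\ref{lem:two}, $p_n/p_{n-m}$ is bounded. Since $T_{n-m}$ is monotone, we get $p_{n-m}T_{n-m}(d_n+x/\theta)\to C\ex^{-x}$ for all $x$ along a further subsequence. By convergence to types, $H$ is a Gumbel law. This contradiction completes the proof.
\end{proof}

\subsection{Examples}
The first three examples prove the converse part of Theorem~\ref{thm:types}. Sequences $(p_n)$ are only specified for large $n$.

\begin{example}[Types (I)--(III)]\label{ex:1}
Normal steps give (I). Pareto steps with index $\alpha<2$ give (II); see \cite[Section 4.3]{MY}. For $\alpha\ge2$ we apply Theorem~\ref{thm:frechet} to a symmetric $X$ with variance one and
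\[
\begin{array}{lll}
\ov F(x)\sim cx^{-\alpha}\,,&p_n=[Cn^{\alpha/2-1}(\log n)^{\alpha/2}]\,,&\alpha>2\,,\\[1mm]
\ov F(x)\sim c(x\log x)^{-2}\,,\quad&p_n=[C(\log n)^2\log\log n]\,,\quad&\alpha=2\,.
\end{array}
\]
Varying $C$ gives (III) for every $b>0$. The choice $p_n=[\exp(\sqrt n)]$ gives (II).
\end{example}

\begin{example}[Type (IV)]\label{ex:2}
Let $X$ be symmetric with variance one and $V(x)=-\log\ov F(x)=(\log x)^{3/2}$ for large $x$. Define $d_n>\sqrt n$ and $\ell_n$ by
\[
\ell_n=d_n^2/(2n)=V(d_n)-\log n\,,
\]
and put $c_n=1/V'(d_n)$ and $p_n=[\exp(\ell_n-b)]$. Implicit differentiation shows that $d\ell_n/d\log n$ is positive and of the order $(\log n)^{1/2}$. So {\bf G} holds. Moreover, $c_n/\sqrt n\to\infty$, and $c_nd_n/n$ is of the order $\log n$. For $y=d_n+c_nx$ we have
\[
np_n\ov F(y)\to\ex^{-b-x}\,,\qquad y^2/(2n)=\ell_n+(x+o(1))\,c_nd_n/n\,.
\]

Let $x<0$. We split the walk into $[(\log n)^{1/2}]$ blocks of almost equal length and apply Michel's result from Section~\ref{sec:ld} to each of them. This gives $\log T_n(y)\ge-y^2/(2n)-o(\log n)$. Hence $p_nT_n(y)\to\infty$.

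Let $x>0$ and $h=y/4$. For $0<z\le y$ and $\theta=z/n$ we have $n\theta^3\to0$ and $n\ex^{\theta h}\ov F(1/\theta)\le\exp(-(1/2-o(1))\ell_n)$. By \eqref{eq:mgf}, for large $n$,
\[
\P(S_j>z\,,X_j^*\le h)\le2\exp(-z^2/(2n))\,,\qquad j\le n\,,\quad0<z\le y\,.
\]
So walks without a step above $h$ contribute $o(1/p_n)$ to $T_n(y)$. Walks with two such steps contribute at most $(n\ov F(h))^2=o(1/p_n)$. Since $V'\le C/c_n$ on $[h,y]$, the remaining walks contribute at most
\[
n\ov F(y)\,\E\big[\exp\big(C(S_{n-1}^+\wedge y)/c_n\big)\1(X_{n-1}^*\le h)\big]\le(1+o(1))\,n\ov F(y)\,.
\]
Lemma~\ref{lem:jump}(1) with $h_n=c_n$ gives the matching lower bound. Hence \eqref{eq:conv} holds with $H(x)=\Lambda(x+b)\1(x\ge0)$.
\end{example}

\begin{example}[Type (V)]\label{ex:3}
Fix $0<\beta<1$. Let $X$ be the sum of two independent variables with variance $1/2$ each. One is centered normal. The other, $W_1$, is symmetric with $-\log\P(W_1>y)\sim\phi(y)/2$, for $\phi$ as in \eqref{eq:phi}. Let $(W_n)$ be the corresponding random walk, $h_n=n^{(1+\beta)/2}$ and $c_n=n/h_n$. Theorem~\ref{thm:nag} gives
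\[
-n^{-\beta}\log\P(W_n>th_n)\to I(t)=\min_{0\le y\le t}\big(\phi(y)/2+(t-y)^2\big)\,.
\]
The function $I$ is continuous and strictly increasing. By \eqref{eq:phi}, the minimum of $I(t)+(1-t)^2$ on $[0,1]$ equals $1/2$. It is attained exactly at $t_1=1/2$ and $t_2=1-\beta/2$. Write
\[
T_n(y)=\E\big[\ov\Phi\big((y-W_n)/\sqrt{n/2}\big)\big]=T_n^{(1)}(y)+T_n^{(2)}(y)\,,
\]
where $T_n^{(1)}$ and $T_n^{(2)}$ correspond to $W_n/h_n\le(t_1+t_2)/2$ and to the complement.

Let $y_n\sim h_n$. We divide the range of $W_n/h_n$ into $(-\infty,0]$, $(1,\infty)$ and short intervals. This shows that $\log T_n^{(i)}(y_n)\sim-n^\beta/2$. It also shows that, for every $\vep>0$, the event $\{|W_n/h_n-t_i|>\vep\}$ contributes a vanishing fraction of $T_n^{(i)}(y_n)$. By Mills' ratio,
\[
\frac{T_n^{(1)}(y_n+c_nx)}{T_n^{(1)}(y_n)}\to\ex^{-x}\,,\qquad\frac{T_n^{(2)}(y_n+c_nx)}{T_n^{(2)}(y_n)}\to\ex^{-\beta x}\,.
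\]
This holds for every sequence $y_n\sim h_n$. So at distance $o(h_n)$ from $h_n$, the continuous function $f_n=\log(T_n^{(2)}/T_n^{(1)})$ increases by $1-\beta+o(1)$ over each interval of length $c_n$. Since $f_n(h_n)=o(h_n/c_n)$, it has a zero $d_n\sim h_n$. For $A>0$ and $\wt p_n=[2A/T_n(d_n)]$ we obtain
\[
\wt p_n\,T_n(d_n+c_nx)\to A(\ex^{-x}+\ex^{-\beta x})\,.
\]
After a shift this is (V), and varying $A$ gives every $b$.

It remains to arrange {\bf G}. Suppose $y_n\sim h_n$ and $(y_n-d_n)/c_n\to z\in[-\infty,\infty]$. Then $f_n(y_n)\to(1-\beta)z$. So $T_n(y_n+c_n)/T_n(y_n)$ converges to a strictly increasing function of $z$. We take $y_n=d_{n+1}$ and use \eqref{eq:ratio}. This gives $d_{n+1}-d_n=o(c_n)$ and $\wt p_{n+1}/\wt p_n\to1$.

Lemma~\ref{lem:two} does not require monotonicity. It shows that $\log(\wt p_n/\wt p_{n-m})\ge-o(1)$ uniformly for $m\le n/\log\wt p_n$. For the largest such $m$ this quantity tends to $\beta>0$. Hence $p_n=\max_{j\le n}\wt p_j$ satisfies $p_n\sim\wt p_n$ and {\bf G}.
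\end{example}

The last two examples concern the assumptions of Theorem~\ref{thm:types}.

\begin{example}[Without $p_{n+1}/p_n\to1$ every law is a limit]\label{ex:4}
Given $H$, let $Y_j'$ have distribution function $H^{1/j}$, and put $Y_j=(-j)\vee(Y_j'\wedge j)$. With probability $8^{-j^2}$, $j\ge1$, let $X=2^{j^2}(2j+Y_j)$, and call this a step of level $j$. Otherwise let $X=0$. Then $\var(X)<\infty$. Take $p_n=8^{n^2}$. With probability tending to one, none of the $np_n$ steps has a level above $n$, and those of level $n$ belong to different walks. Their number is $n(1+o_\P(1))$. The lower levels add $o(2^{n^2})$ to any walk. Hence $2^{-n^2}M_n-2n\std Y\sim H$.
\end{example}

\begin{example}[Without {\bf T} the Weibull law is a limit]
Let $\P(X<-x)=1/\log x$ for $x\ge\ex$, and $c_n=\exp(\sqrt n)$. For $x>0$,
\[
\P\Big(\min_{i\le n}X_i\ge-c_nx\Big)\sim x\,(1-n^{-1/2})^n\,.
\]
Given this event, $-S_n/(c_nx)$ converges in distribution to the sum of the points of a Poisson process with intensity $dy/y$ on $(0,1]$. This sum has a continuous law and is below one with some probability $c>0$. For $p_n=[c^{-1}(1-n^{-1/2})^{-n}]$, condition {\bf G} holds and $p_nT_n(-c_nx)\to x$. So $M_n/c_n$ converges to the Weibull law $H(x)=\ex^{x}$, $x\le0$. The remark in \cite[Section 2.2]{MY} that Weibull limits do not occur thus needs a condition on the left tail.
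\end{example}

\subsection{Relation to earlier work}\label{sec:related}
Limit theorems for maxima of independent sums under Cram\'er-type conditions were proved by Ivchenko \cite{Iv}, Durrett \cite{Du} and Anderson et al.\ \cite{ACH}. Bose et al.\ \cite{BDM} treat triangular arrays of gamma variables, and \cite{MY} covers the normal and the subexponential regimes. All these papers start from conditions on the distribution and derive a limit. We are not aware of a published classification of the limits in \eqref{eq:conv}, or of a converse like Theorem~\ref{thm:crit}.

The laws (III)--(V) describe a balance between two ways of reaching a high level: many small steps, or one big jump. For regular tails this competition is well understood; see \cite{Na69,Na79,Ro,BKLP}, and Armend\'ariz et al.\ \cite{AGL} for the critical window in the stretched exponential case. The sufficiency part of Theorem~\ref{thm:frechet} and Examples~\ref{ex:1}--\ref{ex:3} belong to this tradition. Truncated Fr\'echet laws also appear for decoupled random walks \cite{IKW} and in mixture models \cite{MP}. Type (V) is known in hydrology as the two-component extreme value distribution \cite{RFV}. Example~\ref{ex:4} adapts the idea behind partial attraction of maxima \cite{Gr}.

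Convolution equations were used by Liggett \cite{Li} and Kabluchko \cite{Ka} to find the stationary states of independent particle systems. Ruzmaikina and Aizenman \cite{RA} studied states which are stationary as seen from the leading particle. In those papers stationarity is the hypothesis. Here the wave equation has to be derived from \eqref{eq:conv}, and that is the main part of the proof. The bound \eqref{eq:ent} and the tilting at the end of the proof of Theorem~\ref{thm:crit} follow Csisz\'ar \cite{Cs}. Our peaks are a simple one-sided version of P\'olya peaks \cite{BGT}.

We have not classified the limits when {\bf T} fails. For (IV) and (V) we have necessary conditions and examples, but no criterion, and we have not characterized the pairs $(F,(p_n))$ which give (I).

\end{document}
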